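# Maintaining the Random Greedy MIS Distribution with O(Δ log² Δ) Adjustments in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censor-Hillel, Haramaty and Karnin showed that the random greedy maximal independent set (MIS) can be maintained with one adjustment per topology change, in expectation. Their algorithm is history independent, but in the worst case it changes the output of every node, even on a path.

We show that this worst case can be avoided without altering the output distribution. On graphs of maximum degree at most $\Delta$, we maintain an MIS with $O(\Delta\log^2\Delta)$ adjustments per edge or node change, *with certainty* and for any number of nodes. Against an oblivious adversary, the MIS has *exactly* the random greedy distribution after every change, and the expected number of adjustments is at most $1+1/\Delta$. The worst-case bound is optimal up to the factor $\log^2\Delta$, even among history dependent algorithms.

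Our algorithm is centralized, and we bound only its adjustments. It occasionally redraws the random order, and fresh randomness is necessary: no algorithm whose output is a function of the graph and a fixed seed has a worst-case bound that depends only on $\Delta$.

## 1 Introduction

When a network changes, one would like to repair its MIS by adjusting the outputs of few nodes. There are two simple ways to do so.

The first is local repair: remove a conflicting node, and greedily add nodes that are left undominated. This takes $O(\Delta)$ adjustments in the worst case, but whoever orders the changes can steer the result.

The second, due to Censor-Hillel, Haramaty and Karnin [1], fixes a random order of the nodes and always outputs the greedy MIS for that order. This takes one adjustment in expectation. It is also *history independent*: the output distribution is determined by the current graph. However, if the order happens to increase along a path, deleting the first node flips all $n$ outputs.

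An example in [1] shows that, in general, Markov's inequality gives the best possible tail bound for the number of adjustments. That example needs degree $k$ to force $k$ adjustments. It leaves open whether a history independent algorithm can have a worst case close to $\Delta$. We show that it can, and that the distribution used in [1] already allows it.

### 1.1 Our Contribution

We follow the algorithm of [1], but on rare occasions we replace the order by another one, in a way that keeps it exactly uniform.

**Theorem 1.** *For every $\Delta\ge2$ and $0<\varepsilon\le1/2$, there is a centralized algorithm that maintains an MIS under insertions and deletions of edges and nodes, in graphs of maximum degree at most $\Delta$, with the following guarantees.*

1. *In every execution, every change causes $O(\Delta(\log^2\Delta+\log(1/\varepsilon)))$ adjustments.*
2. *For every fixed sequence of changes, the output after each change is distributed exactly as the random greedy MIS of the current graph.*
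3. *For every fixed sequence of changes, each change causes at most $1+\varepsilon$ adjustments in expectation.*

The algorithm solves a flow problem on all orders of the nodes. We make no efficiency claim about its time or communication.

**The Challenge:** One cannot simply cut long cascades short. Doing so biases the output, the bias may sit arbitrarily far from the change, and correcting it starts new cascades. Moreover, every MIS of the graph is a possible output, so a worst-case bound must handle even the most unlikely ones.

We therefore study random greedy *conditioned on its output*. We prove that, for every MIS, the hidden order usually has short cascades, even if its distant part is fixed adversarially. This lets us compensate for all long cascades by short moves, with no residual error.

**Lower Bounds:** The following theorem describes how much further one can go. Part (a) is the example of [1], and part (b) adapts a Ramsey argument of Yoshida and Zhou [6].

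**Theorem 2.**

*(a) Every MIS algorithm makes at least $\Delta$ adjustments for some node change, with positive probability.*

*(b) If the output is a function of the current graph and a seed fixed in advance, then some node change causes $\Omega(\log^*n)$ adjustments with positive probability, on paths with node names in $[n]$.*

*(c) Every algorithm that maintains the random greedy distribution on paths must, with positive probability, adjust a node at distance $n-1$ from a deleted node.*

Thus the number of adjustments can be bounded independently of $n$. For this distribution, their distance from the change cannot.

### 1.2 Related Work

**Dynamic MIS:** Assadi, Onak, Schieber and Solomon [2] obtain $O(1)$ amortized adjustments deterministically, with a history dependent algorithm. The definition of history independence in [1] corresponds to the *weak* notion of Naor and Teague [3], while the algorithm of [1] satisfies the *strong* one. Buchbinder and Petrank [4] separated the two notions for heaps and queues. Theorems 1 and 2(b) separate them for MIS adjustments.

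**Sensitivity:** Expected adjustments of history independent algorithms are studied under the name sensitivity [5, 6, 7], using the Wasserstein distance $W_1$. Theorem 1 bounds the distance $W_\infty$. Existing bounds that go beyond expectation typically depend on $n$. Yoshida and Zhou [6] give a deterministic maximal matching algorithm with sensitivity $\Delta^{O(6^\Delta+\log^*n)}$. Yoshida and Zhang [7] give a high-probability bound of $\Delta^{O(1/\varepsilon)}\log n$ for $(1-\varepsilon)$-approximate matching.

**Finitely dependent distributions:** We know of one earlier route to a worst-case bound independent of $n$. Building on Holroyd and Liggett [8], Akbari et al. [9] construct distributions on MISs whose locality $r$ depends only on $\Delta$. Resampling a ball then costs $\Delta^{O(r)}$ adjustments [10]. This route uses a different distribution. It also cannot give a bound polynomial in $\Delta$, since $r=\Omega(\log\Delta/\log\log\Delta)$ already for matchings; see [7, Section 1.2].

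**Techniques:** Lemma 5 is a version, conditioned on the output, of the main observation of [1]: the influenced set says nothing about how its nodes interleave with the others. Rotating ranks along a path, as in Claim 8, is an idea of Yoshida, Yamamoto and Ito [11]. Without conditioning, Fischer and Noever [12] bound the length of similar paths by $O(\log n)$. Our passage from a boundary inequality to a coupling is in the spirit of Kuwada's duality [13].

## 2 Dynamic Computations

A *topology change* inserts or deletes an edge, or a node together with its edges. All graphs have maximum degree at most $\Delta\ge2$, and the algorithm knows $\Delta$. If the output changes from $M$ to $M'$, the number of *adjustments* is $|M\triangle M'|$. An algorithm is *history independent* if, for every fixed sequence of changes, its output distribution depends only on the resulting graph.

For an order $\pi$ of the nodes of $G$, let $I(G,\pi)$ be the greedy MIS: a node belongs to it exactly when none of its earlier neighbors does. Orders are restricted to subgraphs in the natural way. We use the following result only for part 3 of Theorem 1.

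**Fact ([1, Theorem 1]).** *If $G$ and $G'$ differ by one topology change and $\pi$ is a uniform order of their nodes, then $\mathbb E\,|I(G,\pi)\triangle I(G',\pi)|\le1$.*

## 3 A Template with Reordering

Let $k\ge2$ be an integer and let $C_0$ be the absolute constant of Claim 7. Set

$$K=100k\Delta,\qquad \tau=\frac1{24\Delta},\qquad \ell=\lceil C_0\ln\Delta+\log_2(8k\Delta^5)\rceil,$$

$$R=2\ell+5,\qquad \eta=12(k+1)\Delta^{R+1}2^{-k}.$$

Our main technical result is a coupling of two uniform orders.

**Theorem 3.** *Suppose that $\eta\le1/16$. For every graph $G$ and node $x$, there is a random pair $(\pi,\pi')$ of orders of $V(G)$, each of them uniform, such that $\Pr[\pi\ne\pi']\le17\eta$ and, with certainty,*
$$|I(G,\pi)\,\triangle\, I(G-x,\pi')|\le4K.$$

Fix one such coupling for every pair $(G,x)$.

> **Algorithm 1.** Store an order of the current nodes and output its greedy MIS.
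>
> 1. *Node $x$ is deleted from $G$.* Take the stored order as $\pi$, sample $\pi'$ given $\pi$, and store $\pi'$ without $x$.
> 2. *Node $x$ is inserted, creating $G$.* Put $x$ in a uniformly random position to obtain $\pi'$, sample $\pi$ given $\pi'$, and store $\pi$.
> 3. *An edge at $x$ changes.* Here $G_{\rm old}-x=G_{\rm new}-x$. Apply the coupling of $(G_{\rm old},x)$ forwards and then that of $(G_{\rm new},x)$ backwards, keeping $x$ in the order.

*Proof of Theorem 1.* Both marginals of every coupling are uniform, so the stored order stays uniform. This proves part 2.

Every change causes at most $8K$ adjustments. Except with probability $34\eta$, the couplings leave the order untouched, and the adjustments are those of [1]. By the Fact, the expectation is at most $1+272\eta K$.

Finally, $\log_2(\eta K)=-k+O(\log\Delta\cdot\log(k\Delta))$. Hence some $k=O(\log^2\Delta+\log(1/\varepsilon))$ gives $272\eta K\le\varepsilon$. This proves parts 1 and 3. ∎

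**Corollary 4.** *In graphs of maximum degree at most $\Delta$, centralized history independent algorithms can maintain a maximal matching with $O(\Delta\log^2\Delta)$ adjustments per edge change, and a $(\Delta+1)$-coloring with $O(\Delta^2\log^2\Delta)$ adjustments per topology change, both with certainty.*

*Proof.* Apply Theorem 1 to the line graph, and to the Cartesian product with a clique of size $\Delta+1$ [14]. Both have degree at most $2\Delta$. An edge change becomes one change in the first graph, and a topology change becomes $\Delta+1$ changes in the second. ∎

**Outline of the proof of Theorem 3:** By Hall's theorem, we must show that if a change can carry the output far across the boundary of a family of sets, then the output is much more likely to lie near that boundary. A long cascade is usually accompanied by a small connected set of very early nodes (Lemma 9). Redrawing their positions usually moves the output only a little, whatever the output is (Lemma 6). Together, these facts bound the probability of a long crossing by a small multiple of the probability of any crossing (Lemma 11). Section 4 proves Lemma 6, and Section 5 completes the argument.

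## 4 Random Greedy Conditioned on Its Output

We generate the order from independent *ranks* $t_v$, each exponential with mean 1. Smaller ranks are earlier. We sometimes fix the ranks of certain nodes, and call the other nodes *free*. Fixed ranks are positive and distinct, except that the nodes of one independent set may all have rank 0.

Let $M$ be an MIS of a graph $H$, and let $E_M$ be the event $I(H,t)=M$. By induction along the order,

$$E_M\text{ holds}\iff\text{every }w\notin M\text{ has an earlier neighbor in }M.\tag{1}$$

Thus $E_M$ is preserved by moving a node of $M$ earlier, or a node outside $M$ later. Apply Chebyshev's association inequality one coordinate at a time. For a set $W$ of free nodes outside $M$ and a free node $u\in M$, it gives

$$\Pr[t_w\le\delta\text{ for all }w\in W\mid E_M]\le\delta^{|W|},\qquad \Pr[t_u>s\mid E_M]\le e^{-s}.\tag{2}$$

The *parent* of $w\notin M$ is its earliest neighbor in $M$, with ties broken by name. We call $w$ a *child* of its parent.

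### 4.1 The Influenced Set

Suppose that $E_M$ holds. Call a set $P$ of nodes *closed* if

- (i) every $w\in P\setminus M$ has all of its $M$-neighbors in $P$, and
- (ii) every $w\notin P\cup M$ has an earlier neighbor in $M\setminus P$.

For $U\subseteq M$, construct $S(U)$ as follows. Start from $U$. While some node $w\notin M$ outside the set has all of its earlier $M$-neighbors in the set, add $w$ and all of its $M$-neighbors. The result is closed. Every addition is forced by (i) and (ii), so $S(U)$ is the least closed set containing $U$.

**Lemma 5.** *Let $S=S(U)$.*

*(a) Every node of $S\setminus M$ has its parent in $S$. Every node of $(S\cap M)\setminus U$ has an earlier neighbor in $S\setminus M$.*

*(b) Suppose that ranks in $S$ are changed arbitrarily, or nodes of $S$ are deleted. Then the new greedy MIS is the union of $M\setminus S$ and the greedy MIS of what remains of $H[S]$.*

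*(c) For fixed $M,U,P$, the event $E_M\cap\{S=P\}$ is the intersection of an event about the relative order inside $P$ and an event about the ranks outside $P$.*

*Proof.* (a) When $w$ is added, its earlier $M$-neighbors are already present. Hence any $M$-node added with $w$ is later than $w$.

(b) By (i) and the independence of $M$, no edge joins $S$ to $M\setminus S$. The stated union is therefore independent. By (ii) it satisfies (1).

(c) The event is empty unless $P$ contains $U$ and satisfies (i). In that case it holds exactly when (ii) holds, $I(H[P],t)=M\cap P$, and the construction run inside $H[P]$ produces all of $P$. The first condition involves only ranks outside $P$. The other two involve only the order inside $P$. ∎

The sorted values of independent, identically distributed ranks are independent of their relative order. So (c) says that conditioning on the output and on $S$ does not bias the sorted ranks in $S$.

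The goal of this section is the following lemma.

**Lemma 6.** *Let $U\subseteq M$ with $|U|\le k$. Fix the ranks in $U$ to 0, and let all other nodes within distance $R$ of $U$ be free. The remaining nodes may be free or have arbitrary positive fixed ranks. If $\Pr[E_M]>0$, then*
$$\Pr[\,|S(U)|\le K\mid E_M]\ge1/2.$$

### 4.2 Cascades Are Shallow

A *chain* of length $j$ is a path $u_0,w_1,u_1,\dots,w_j,u_j$ with increasing ranks, in which every $u_i$ is in $M$ and $u_{i-1}$ is the parent of $w_i$. It is *tight* if, in addition, every $u_i$ with $i\ge1$ is the second earliest $M$-neighbor of $w_i$. A path of this form is *interior* if all the nodes $u_i$ and all their neighbors are free.

**Claim 7.** *There is an absolute constant $C_0$ such that the following holds for $\ell\ge C_0\ln\Delta$ and any choice of fixed ranks with $\Pr[E_M]>0$. Conditioned on $E_M$, the expected number of interior tight chains of length $\ell$ that start at a given node is at most $2^{-\ell}$.*

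*Proof.* In this proof, $t$ denotes the vector of free ranks in $M$. Let $m_w$ be the rank of the parent of $w$. By (1), the conditional density of $t$ is

$$f(t)\ \propto\ \exp\Big(-\sum_{u\in M\text{ free}}t_u-\sum_{w\notin M\text{ free}}m_w\Big)\cdot\mathbf 1[m_w<t_w\text{ for all fixed }w\notin M].$$

Given $t$ and $E_M$, the differences $t_w-m_w$ for free $w\notin M$ are independent exponentials with mean 1.

Put $s^*=4\ell\ln\Delta$. By (2), chains whose last rank exceeds $s^*$ contribute at most $\Delta^{2\ell}e^{-s^*}\le4^{-\ell}$.

Now fix an interior path $p$. Let $s_i$ be the rank of $u_i$ and let $c_i$ be its number of children. Define

$$\Gamma=\prod_{i=1}^{\ell}(s_i-s_{i-1}),\qquad Y=\sum_{i=0}^{\ell}(1+c_i)s_i.$$

Let $W_p$ be the set of $t$ for which $s_\ell\le s^*$ and, for every $i$, the two earliest $M$-neighbors of $w_i$ are $u_{i-1}$ and $u_i$, in this order. The remaining contribution of $p$ is at most $\int_{W_p}f\,\Gamma$.

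*Rescaling the path.* For $\theta\in[0,1]$, let $t_\theta$ be $t$ with $s_0,\dots,s_\ell$ multiplied by $e^{-\theta}$. This maps $W_p$ into itself. Put
$$z(\theta)=\frac1\ell\int_0^\theta Y(t_\phi)\,d\phi.$$
Differentiating the exponent of $f$ shows that $f(t_\theta)=f(t)e^{\ell z(\theta)}$. Also $\int_0^1(1+z')e^{-z}\,d\theta\le2$. Jensen's inequality now gives

$$\int_0^1\frac{f(t_\theta)}{(1+Y(t_\theta)/\ell)^{\ell}}\,d\theta=f(t)\int_0^1\big((1+z')e^{-z}\big)^{-\ell}d\theta\ \ge\ 2^{-\ell}f(t).$$

Multiply by $\Gamma(t)=e^{\ell\theta}\Gamma(t_\theta)$, integrate over $W_p$, and change variables to $t_\theta$. The Jacobian is $e^{(\ell+1)\theta}$, so

$$\int_{W_p}f\,\Gamma\ \le\ e\,(2e^2)^\ell\int_{W_p}\frac{f\,\Gamma}{(1+Y/\ell)^{\ell}}.\tag{3}$$

*Summing over paths.* Put $\sigma_i=s_i+1/\Delta$ and $\rho=1+\Delta s^*$. On $W_p$ we have $\sigma_\ell/\sigma_0\le\rho$, and $1\le c_i\le\Delta$ for $i<\ell$. The AM–GM inequality gives
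$$\prod_{i<\ell}c_i\sigma_i\le\prod_{i<\ell}(1+c_is_i)\le(1+Y/\ell)^\ell.$$
Together with $1-1/a\le\ln a$, it also gives
$$\frac{\Gamma}{\prod_{i<\ell}\sigma_i}=\frac{\sigma_\ell}{\sigma_0}\prod_{i=1}^{\ell}\Big(1-\frac{\sigma_{i-1}}{\sigma_i}\Big)\le\rho\Big(\frac{\ln\rho}{\ell}\Big)^\ell.$$
Hence the last integrand in (3) is at most $f\cdot\rho(\ln\rho/\ell)^\ell\prod_{i<\ell}c_i^{-1}$.

For fixed $t$, the products $\prod_{i<\ell}c_i^{-1}$ sum to at most 1 over the paths $p$ with $t\in W_p$. Indeed, they are trajectory probabilities of the walk that moves to a uniformly random child, and then to that child's second earliest $M$-neighbor.

The expected number of chains is therefore at most $4^{-\ell}+e\rho(2e^2\ln\rho/\ell)^\ell$. For large enough $C_0$ we have $\ell\ge200\ln\rho$, and the second term is at most $4^{-\ell}$. ∎

**Claim 8.** *In the setting of Lemma 6, the probability given $E_M$ that some chain of length $\ell+2$ starts in $U$ is at most $1/4$.*

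*Proof.* Fix a candidate path $u_0,w_1,\dots,u_{\ell+2}$ with $u_0\in U$. Ranks increase along a chain, so we may assume that its other nodes are outside $U$. Then $u_1,\dots,u_{\ell+2}$ and their neighbors are free.

Rotate the ranks of $u_1,\dots,u_{\ell+2}$ cyclically, so that $u_i$ receives the old rank of $u_{i-1}$ for $i\ge2$. Rotate the ranks of $w_2,\dots,w_{\ell+2}$ in the same way. Then overwrite the rank of $u_1$ by 0. The rotations preserve the product measure. So the new ranks have the original law with $u_1$ also fixed to 0, which we denote by $\Pr'$.

Suppose that $E_M$ held and that the path was a chain. We check two things about the new ranks.

- *$E_M$ still holds.* Nodes of $M$ only moved earlier. The only other nodes that moved earlier are the $w_i$ with $i\ge3$, and each of them still lies between $u_{i-1}$ and $u_i$.
- *The path $u_2,w_3,\dots,u_{\ell+2}$ is a tight chain.* For $i\ge3$, every $M$-neighbor of $w_i$ other than $u_{i-1}$ and $u_i$ was later than $u_{i-1}$. If it is off the path, it is now later than $u_i$, which took the rank of $u_{i-1}$. Otherwise it is some $u_j$ with $j>i$, and it remains later than $u_i$.

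Next, $\Pr'[E_M]\le(\Delta+1)\Pr[E_M]$. To see this, note that when $u_1$ has rank 0, condition (1) does not involve the ranks of its neighbors. If that condition holds, and independently $u_1$ draws a rank earlier than all its neighbors, then $E_M$ holds in the original setting.

There are at most $k\Delta^4$ choices of $u_0,w_1,u_1,w_2,u_2$. Applying Claim 7 under $\Pr'$ to each choice bounds the probability by $k\Delta^4(\Delta+1)2^{-\ell}\le1/4$. ∎

*Proof of Lemma 6.* By Lemma 5(a), every node of $S(U)$ is reached from $U$ by a chain, possibly followed by one more edge. By Claim 8, with conditional probability at least $3/4$, all nodes of $S(U)\setminus U$ are free.

Let $q$ be the conditional probability that they are all free and $|S(U)|>K$. Condition further on $S(U)=P$ for one such set $P$. By Lemma 5(c), the smallest rank in $P\setminus U$ is distributed as the minimum of at least $K-k$ independent exponentials. It is therefore at most $\delta=1/(8k\Delta)$ with probability at least $1/2$.

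By Lemma 5(a), the node with this rank is a neighbor of $U$. There are at most $k\Delta$ such neighbors, and all are outside $M$. So (2) gives $q/2\le k\Delta\delta=1/8$. Thus $q\le1/4$, and the lemma follows. ∎

## 5 Constructing the Coupling

Fix $G$ and $x$. An *elementary pair* $(I,I')$ with *center* $y$ is a random pair of one of two kinds.

- The *deletion pair* is $I=I(G,t)$ and $I'=I(G-x,t)$, with $y=x$.
- A *resampling pair* is $I=I(H,t)$ and $I'=I(H,t')$. Here $H\in\{G,G-x\}$, and $t'$ is $t$ with the rank of $y$ redrawn independently.

Let $\mathcal T_y$ be the family of $k$-sets $T\not\ni y$ such that $T\cup\{y\}$ is connected in the graph that defines $I$. A breadth-first spanning tree is specified by $k$ of the at most $(k+1)\Delta$ edge slots of its nodes. Hence
$$|\mathcal T_y|\le\binom{(k+1)\Delta}{k}\le(6\Delta)^k.$$
Let $F_T$ be the event that all ranks in $T$ are at most $\tau$.

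### 5.1 Long Moves Are Rare across Every Boundary

**Lemma 9.** *Let $\mathcal J$ be any collection of pairs $(J,J')$ with $|J\triangle J'|>K$. Every elementary pair satisfies*
$$\Pr[(I,I')\in\mathcal J]\le2\sum_{T\in\mathcal T_y}\Pr[(I,I')\in\mathcal J,\ F_T].$$

*Proof.* For a resampling pair, we treat the part of the event where $t_y<t'_y$. The other part is handled by exchanging $t$ and $t'$, which does not affect $F_T$.

Since $I\neq I'$, condition (1) implies $y\in I$. By Lemma 5(b), the set $P=S(\{y\})$ contains $I\triangle I'$, so $|P|>K$.

Condition on $I$, on $P$, on the ranks outside $P$, and on the relative order of the ranks in $P$, including $t'_y$ if it is present. By Lemma 5(b), this determines $I'$. By Lemma 5(c), the sorted values of the ranks in $P$, with $t'_y$, remain unbiased.

The number of these values that are at most $\tau$ is binomial, with mean at least $K\tau/2\ge k+2$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So with probability at least $1/2$, the first $k+1$ nodes of $P$ have rank at most $\tau$. By Lemma 5(a), they form a connected set containing $y$. ∎

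Now let $g$ be any $\{0,1\}$-valued function on the subsets of $V(G)$. Its *boundary* is

$$\partial=\{J:\ g(J')\ne g(J)\text{ for some }J'\text{ with }|J\triangle J'|\le K\}.$$

**Lemma 10.** *Let $H\in\{G,G-x\}$, let $T$ be a set of $k$ nodes of $H$, and let $b\in\{0,1\}$. Let all nodes within distance $R$ of $T$ be free, and let the others be free or have positive fixed ranks. Then $I=I(H,t)$ satisfies*
$$\Pr[F_T,\ I\notin\partial,\ g(I)\ne b]\le2(2\tau)^k\Pr[g(I)\ne b].$$

*Proof.* Consider an MIS $M\notin\partial$ with $g(M)\ne b$. Put $U=T\cap M$, and let $t^U$ be $t$ with the ranks in $U$ replaced by 0. The event $I=M$ implies $I(H,t^U)=M$, and the latter is independent of the original ranks in $U$. Applying (2) to $T\setminus U$, and then Lemma 6, gives

$$\Pr[F_T,\ I=M]\le\tau^k\Pr[I(H,t^U)=M]\le2\tau^k\Pr[I(H,t^U)=M,\ |S(U)|\le K],$$

where $S(U)$ is computed from $t^U$.

On the last event, Lemma 5(b) gives $|I\triangle M|\le K$. Since $M\notin\partial$, it follows that $g(I)=g(M)\ne b$. For a fixed $U$, these events are disjoint for different $M$. Summing over $M$ and over the at most $2^k$ choices of $U$ proves the lemma. ∎

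We say that an elementary pair *jumps* if $g(I)\ne g(I')$ and neither set is in $\partial$. Put
$$D=\Pr[I(G,t)\in\partial]+\Pr[I(G-x,t)\in\partial].$$

**Lemma 11.** *If $\eta\le1/2$, every elementary pair jumps with probability at most $4\eta D$.*

*Proof.* Let $a$ be the maximum of $\Pr[g(I)\ne g(I')]$ over all elementary pairs. Fix one pair, with center $y$, and fix $T\in\mathcal T_y$.

Let $B$ be the set of nodes within distance $R$ of $T\cup\{y\}$ in $G$. Then $|B|\le(k+1)\Delta^{R+1}$. Let $b$ be the more likely value of $g(I)$ given the ranks outside $B$, with ties broken towards 0.

Let $\hat I$ be obtained from $I$ by redrawing all ranks in $B$. Redrawing them one at a time passes through at most $|B|$ resampling pairs. Since $\min(p,1-p)\le2p(1-p)$,

$$\Pr[g(I)\ne b]\le\Pr[g(I)\ne g(\hat I)]\le|B|a,\qquad\text{and so}\qquad\Pr[g(I')\ne b]\le(|B|+1)a.$$

In a jump, one of $g(I)$ and $g(I')$ differs from $b$. Condition on the ranks outside $B$, apply Lemma 10 to each of $I$ and $I'$, and average. This gives

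$$\Pr[\text{jump},\ F_T]\le2(2\tau)^k(2|B|+1)a\le6(2\tau)^k|B|a.$$

A jump has $|I\triangle I'|>K$, so Lemma 9 yields

$$\Pr[\text{jump}]\le12(k+1)\Delta^{R+1}(12\Delta\tau)^k a=\eta a.$$

If $g(I)\ne g(I')$ without a jump, then $I$ or $I'$ is in $\partial$. Hence $a\le\eta a+2D$, and so $a\le4D$. ∎

### 5.2 Verifying Hall's Condition

From now on $(I,I')$ is the deletion pair. Call it *short* if $|I\triangle I'|\le K$, and *long* otherwise.

**Lemma 12.** *Given any value of $I$, the pair is short with probability at least $1/2$. The same holds given any value of $I'$.*

*Proof.* Condition on $I=M$. If $x\notin M$, then $I'=M$. Otherwise, a long pair has $|S(\{x\})|>K$. Given such a set, its second earliest node has rank at most $\tau$ with probability at least $1/2$, as in Lemma 9. That node is a neighbor of $x$. By (2), the pair is long with probability at most $2\Delta\tau<1/2$.

Now condition on $I'=M$. If $x$ has no neighbor in $M$, then $I=M\cup\{x\}$. Otherwise, pick a neighbor $u\in M$. By (1), $I=M$ whenever $t_u<t_x$. The rank $t_x$ is still an independent exponential, so by (2) this has probability at least $1/2$. ∎

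*Proof of Theorem 3.* Let $\mathcal A$ be a nonempty family of subsets of $V(G)$, and put $d(J)=\min_{A\in\mathcal A}|J\triangle A|$. Let $g(J)=1$ exactly when $d(J)\le2K$. Then every $J\in\partial$ has $K<d(J)\le3K$. This has two consequences.

- If $I\in\mathcal A$ and $d(I')>4K$, then the pair jumps.
- If the pair is short and one of its sets is in $\partial$, then $I\notin\mathcal A$ and $d(I')\le4K$.

By Lemma 12 and the second item, $D\le4\Pr[I\notin\mathcal A,\ d(I')\le4K]$. Lemma 11 and the first item now give

$$\Pr[I\in\mathcal A,\ d(I')>4K]\ \le\ 16\eta\,\Pr[I\notin\mathcal A,\ d(I')\le4K].\tag{4}$$

Let $\mu$ be the uniform measure on the orders of $V(G)$. Define $\gamma(\pi)=16\eta\,\mu(\pi)$ if the pair produced by $\pi$ is short, and $\gamma(\pi)=\mu(\pi)$ otherwise. Since $16\eta\,\mu\le\gamma\le\mu$, inequality (4) implies

$$\gamma\{I\in\mathcal A\}\le\gamma\{d(I')\le4K\}.\tag{5}$$

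Form a bipartite graph on two copies of the set of orders, joining $\pi$ to $\pi'$ when $|I(G,\pi)\triangle I(G-x,\pi')|\le4K$. For a nonempty set $X$ of orders on the left, apply (5) with $\mathcal A=\{I(G,\pi):\pi\in X\}$. It shows that the neighborhood of $X$ has $\gamma$-measure at least $\gamma(X)$. By the weighted form of Hall's theorem, there is a measure on the edges of this graph with both marginals equal to $\gamma$.

Add the mass $\mu(\pi)-\gamma(\pi)$ to each pair $(\pi,\pi)$. This mass is positive only for short pairs, and both marginals become $\mu$.

Finally, Lemma 9 gives $\Pr[\text{long}]\le2(6\Delta\tau)^k\le\eta$. So the total mass of $\gamma$ is at most $17\eta$, and this bounds $\Pr[\pi\ne\pi']$. ∎

## 6 Limits on Further Improvement

*Proof of Theorem 2.* (a) The complete bipartite graph with $\Delta$ nodes on each side has two MISs, namely its sides. One of them is the output with probability at least $1/2$. Delete the nodes of that side one by one. If it was the output, then at some step the entire other side enters the MIS.

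(b) Fix the seed. Color each set $\{v_1<\dots<v_m\}\subseteq[n]$ by the set of positions that the algorithm selects on the path $v_1,\dots,v_m$. There are at most $2^m$ colors. By the tower-type bound on hypergraph Ramsey numbers [15], for some $m=\Omega(\log^*n)$ there are $v_1<\dots<v_{m+1}$ all of whose $m$-subsets have the same color.

The outputs on the paths $v_1,\dots,v_m$ and $v_2,\dots,v_{m+1}$ are then shifts of each other by one position. They are independent sets, so they are disjoint, and each has at least $m/3$ nodes. The two paths differ by one deletion and one insertion, so one of these changes causes at least $m/3$ adjustments. There are finitely many possible changes, so one of them does so for a set of seeds of positive probability.

(c) On the path $v_1,\dots,v_n$, the node $v_1$ is in the greedy MIS exactly when the longest run of decreasing ranks starting at $v_1$ has odd length. The run has length at least $j$ with probability $1/j!$. Hence
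$$\Pr[v_1\in I]=\sum_{j=1}^n\frac{(-1)^{j-1}}{j!}.$$
Deleting $v_n$ changes this probability by $1/n!$, so $v_1$ must be adjusted with positive probability. ∎

## 7 Discussion

On graphs of maximum degree $\Delta$, the optimal worst-case adjustment complexity of history independent MIS lies between $\Delta$ and $O(\Delta\log^2\Delta)$. The unbounded worst case of [1] comes from keeping the order fixed, and is not a property of the random greedy distribution.

The remaining factor $\log^2\Delta$ is the logarithm of the size of the set $B$ in Lemma 11. We do not know whether it can be removed.

A second open question is whether Algorithm 1 has a distributed implementation with a constant expected number of rounds and broadcasts. By Theorem 2(c), an implementation in which nodes only react to the change cannot have a worst-case round bound independent of $n$. Whether some other history independent distribution admits such a bound is also open.
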